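# Optimal Investment with S-shaped Utility and Continuously Monitored Value at Risk Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a defined contribution (DC) pension fund that maximizes a nonconcave utility, such as an S-shaped one, in a market with constant coefficients and a convex cone trading constraint. Value-at-Risk (VaR) constraints are imposed on an arbitrary set of dates, which may be the whole investment period. Before maturity they refer to one Lipschitz protection level. At maturity any bounded family of levels is allowed. The confidence levels are bounded away from zero and otherwise arbitrary. We prove that above a critical initial wealth there is a unique optimal strategy, and that it is the limit of optimal strategies under finitely many constraints. If the confidence levels are also bounded away from one, a measure-valued Lagrange multiplier exists. The proof combines a two-phase estimate for the heat equation with a pathwise uniqueness theorem for the optimal wealth.

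**MSC:** 91G10, 93E20, 60H10

**Keywords:** Control, S-shaped utility, trading constraint, running value-at-risk constraint, pathwise uniqueness

## 1 Introduction

An investor with the S-shaped preferences of Kahneman and Tversky (1979) gambles when wealth is below a reference point. In a complete market the optimal payoff is found by concavification, see Carpenter (2000) and Berkelaar et al. (2004). It has an atom at zero, which makes a limit on downside risk natural.

Basak and Shapiro (2001) solve the concave problem with one terminal VaR constraint. Dong and Zheng (2020) treat S-shaped utility with one terminal VaR constraint and a cone constraint on trading. Their Theorem 4.1 gives the optimal terminal wealth and its multiplier above a critical initial wealth, and they leave multiple terminal and intertemporal constraints open. Later work adds partial information (Zhu et al. (2025)), first-order stochastic dominance (Hu and Liu (2025)) and uncertain thresholds (Chen et al. (2026)). In these papers the constraints concern terminal wealth only.

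For concave utility, finitely many monitoring dates are handled by backward recursion in Kraft and Steffensen (2013) and Chen et al. (2018). Less is known when the law of wealth is constrained at every time. Zero tolerance gives the American guarantee of El Karoui et al. (2005). Germain et al. (2023) give level-set bounds for the value under general running constraints in law, and an exact representation in a linear-convex setting. Daudin (2023) constructs optimal controls when the constraint is a smooth functional of the law and the control acts on the drift. A VaR constraint is discontinuous and nonconvex, and a portfolio controls the volatility, so these results do not give an optimal strategy here. The dynamic limits of Cuoco et al. (2008) are of a different kind, as they restrict the current position.

In this paper we solve the problem of Dong and Zheng (2020) under constraints such as
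$$P(X_t\ge L(t))\ge 1-\varepsilon(t)\quad\text{for all }t\in[0,T],$$
where $X$ is wealth, $L$ is positive and Lipschitz, and $\varepsilon$ is any nonnegative function with $\sup\varepsilon<1$. Any family of terminal constraints with bounded levels and such tolerances may be added. Above a critical initial wealth we prove existence and uniqueness of the optimal strategy, and convergence of the discretely monitored strategies to it. To our knowledge this is new even for power utility with constant $L$ and constant $\varepsilon\in(0,1)$.

The difficulty is that the fund has an incentive to gamble just before each monitoring date. As the dates accumulate, these gambles could converge to jumps or to noise independent of the market, and the limit would not be a portfolio. We exclude this in two steps. First, an estimate of Alt–Caffarelli–Friedman type bounds the risky position above the protection level, independently of the number of dates. It adapts the monotonicity formulas of Caffarelli (1993), Caffarelli et al. (2002) and Edquist and Petrosyan (2008). Second, we prove pathwise uniqueness for the possible limits by showing that the difference of two of them has no local time at zero. This is the strategy of Le Gall (1984), but here the coefficients are known only through that estimate and an energy inequality. Strong convergence then follows as in Gyöngy and Krylov (1996).

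Section 2 states the problem. Section 3 treats finitely many constraints and gives uniform estimates. Section 4 contains the main result, Theorem 4.1, and Section 5 concludes. The propositions are proved in the appendix.

## 2 The investment problem for a DC pension fund

Let $W$ be a $d$-dimensional Brownian motion under $P$, with augmented filtration $(\mathcal F_t)_{t\le T}$. The interest rate $r$, the invertible volatility matrix $\sigma$ and the market price of risk $\xi$ are constant. Contributions arrive at a bounded deterministic rate $c\geq0$. If $\tilde X$ is the fund value, the discounted total wealth $X_t=e^{-rt}\tilde X_t+\int_t^Te^{-rs}c(s)ds$ satisfies
$$dX_t=\pi_t^\top\sigma(\xi\,dt+dW_t),\qquad X_0=x_0, \tag{2.1}$$
where $\pi$ is the vector of discounted amounts in the risky assets. The assumptions below carry over from $\tilde X$ to $X$, so we state them for $X$.

**Definition 2.1.** Let $K$ be a closed convex cone. A progressively measurable $K$-valued process $\pi$ is *admissible* if $E^P\int_0^T\|\pi_t\|^2dt<\infty$ and $X\ge0$.

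Let $\hat\nu$ minimize $\|\xi+\sigma^{-1}\nu\|$ over $\{\nu:\nu^\top p\ge0\text{ for all }p\in K\}$, and put $\hat\xi=\xi+\sigma^{-1}\hat\nu$. A VaR constraint is a triple $(t,l,\varepsilon)$ of a date, a level and a tolerance. Let $\Gamma$ be a set of such triples. We assume:

- **(H1)** $\kappa:=\|\hat\xi\|>0$.
- **(H2)** $U:[0,\infty)\to\mathbb R$ is nondecreasing, upper semicontinuous and unbounded, and $U(x)\le C(1+x^\gamma)$ for some $\gamma\in(0,1)$.
- **(H3)** $\Gamma\subset[0,T]\times[0,\bar L]\times[0,\bar\varepsilon]$ with $\bar L<\infty$ and $\bar\varepsilon<1$. There is a $\Lambda$-Lipschitz function $L:[0,T]\to(0,\bar L]$ such that $l=L(t)$ whenever $(t,l,\varepsilon)\in\Gamma$ and $t<T$.

The S-shaped utilities of Dong and Zheng (2020) satisfy (H2) by their asymptotic elasticity condition. The problem is
$$V=\sup\big\{E^PU(X_T):\ \pi\text{ admissible},\ P(X_t\ge l)\ge1-\varepsilon\text{ for all }(t,l,\varepsilon)\in\Gamma\big\}. \tag{2.2}$$

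For continuous $X$ the map $(t,l)\mapsto P(X_t\ge l)$ is upper semicontinuous. Replacing $\Gamma$ by its closure therefore does not change (2.2), and **we take $\Gamma$ closed**. The critical wealth is
$$x_*=\sup_{\Gamma'\subset\Gamma\text{ finite}}\ \inf\{x_0\geq 0:\text{ some admissible strategy satisfies the constraints in }\Gamma'\}\le\bar L .$$
For one terminal constraint, the Neyman–Pearson lemma shows that $x_*$ is the threshold in Theorem 4.1 of Dong and Zheng (2020).

Let $Q$ be the measure under which $W^Q_t=W_t+\hat\xi t$ is a Brownian motion. Put $B=\hat\xi^\top W^Q/\kappa$. The density process of $Q$ is $H_t=y(t,B_t)$, where
$$y(t,z)=e^{-\kappa z+\kappa^2t/2}.$$
Since $dX=\pi^\top\sigma dW^Q-\pi^\top\hat\nu\,dt$, every admissible wealth is a $Q$-supermartingale. The optimality conditions for $\hat\nu$ give $\hat\pi:=(\sigma^\top)^{-1}\hat\xi/\kappa\in K$ and $\hat\pi^\top\hat\nu=0$. Hence for $\beta\ge0$ the strategy $\beta\hat\pi$ takes values in $K$ and gives $dX=\beta\,dB$.

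Below, $E$ denotes expectation under $Q$, $p_v$ the centred Gaussian density of variance $v$, and $\Phi$ the standard normal distribution function.

## 3 Solving the problem with finitely many constraints

Assume $x_0>x_*$. A constraint at date $0$ then holds automatically. Choose increasing finite sets $\Gamma_n\subset\Gamma\cap\{t>0\}$ whose union is dense in $\Gamma\cap\{t>0\}$ and contains a dense subset of $\Gamma\cap\{t=T\}$. In $\Gamma_n$ we replace any zero tolerance by $1/(n+1)$.

We use the backward recursion of Kraft and Steffensen (2013) and Chen et al. (2018), written in the dual variable. What we need from it are estimates that do not depend on $n$.

Attach multipliers $\lambda_i\ge0$ to the constraints $(t_i,l_i,\varepsilon_i)$ of $\Gamma_n$. Let $0=s_0<\dots<s_J=T$ consist of $0$, $T$ and their dates. Start from $u(T,\cdot)=U$. For $j=J,\dots,1$ let
$$g_j(x)=u(s_j,x)+\sum_{t_i=s_j}\lambda_i1_{\{x\ge l_i\}},$$
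and let $\phi(s_j-,z)$ be the largest maximizer of $g_j(x)-y(s_j,z)x$. For $s_{j-1}\le t<s_j$ put $u(t,0)=g_j(0)$ and
$$\phi(t,\cdot)=p_{s_j-t}*\phi(s_j-,\cdot),\qquad u(t,\phi(t,z))=E^Pg_j\big(\phi(s_j-,z+B_{s_j}-B_t)\big). \tag{3.1}$$

The function $u(t,\cdot)$ is concave for $t<T$, by Proposition 3.1(a). So at a date $0<s_j<T$ there are $z_j^-\le z_j^+$, with $\phi(s_j,z_j^+)=L(s_j)$, such that
$$\phi(s_j-,z)=\begin{cases}L(s_j),&z\in[z_j^-,z_j^+],\\ \phi(s_j,z),&\text{otherwise.}\end{cases} \tag{3.2}$$

Define $Z=B+A$ as follows. The constant $A_0$ solves $\phi(0,A_0)=x_0$. The process $A$ is constant, except that $Z$ jumps to $z_j^+$ at $s_j<T$ if $Z_{s_j-}\in[z_j^-,z_j^+)$. Then $X^\lambda_t=\phi(t,Z_t)$, with $X^\lambda_T=\phi(T-,Z_T)$, is a continuous $Q$-martingale. It is the wealth of the strategy $\phi_z(t,Z_t)\hat\pi$.

**Proposition 3.1.**

*(a) For $t<T$, $\phi(t,\cdot)$ is a smooth bijection onto $(0,\infty)$ with $\phi_z>0$, and $u(t,\cdot)$ is concave with $u_x(t,\phi(t,z))=y(t,z)$. For every nonnegative $Q$-supermartingale $X$, the process*
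$$u(t,X_t)+\sum_{t_i\le t}\lambda_i1_{\{X_{t_i}\ge l_i\}} \tag{3.3}$$
*is a $P$-supermartingale. It is a $P$-martingale for $X=X^\lambda$.*

*(b) There is $\lambda^n$ such that $X^n:=X^{\lambda^n}$ is admissible, satisfies $\Gamma_n$, and meets with equality every constraint with $\lambda_i^n>0$. Hence $X^n$ is optimal under $\Gamma_n$. With $V_n=E^PU(X^n_T)$ and the corresponding $u_n,\phi_n,A^n$,*
$$u_n(0,x_0)=V_n+\sum_i\lambda_i^n(1-\varepsilon_i). \tag{3.4}$$

*(c) There are constants $C,\underline z,\bar z$ independent of $n$ such that*
$$\sum_i\lambda^n_i\varepsilon_i\le C,\qquad \partial_xu_n(0,x_0)\le C,\qquad \underline z\le A^n\le\bar z+\max|B|,$$
$$\phi_n(t,z)\le C(1+e^{Cz}),\qquad \phi_n(t,\bar z)\ge\bar L+1 .$$
*Moreover $\phi_n(t,z)\to\infty$ as $z\to\infty$, uniformly in $n$ and $t$. In particular $(X^n_T)$ is bounded in every $L^p$.*

Put $\psi_n=\phi_n-L$. By (3.1) and (3.2), for each $k$ the process $\phi_n(t,B_t+k)$ is a $Q$-supermartingale and $|\psi_n(t,B_t+k)|+\Lambda t$ is a $Q$-submartingale. The first property and monotonicity in $z$ give
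$$\phi_n(t,z)\ge\phi_n(t'-,z')\,\Phi\big((z-z')/\sqrt{t'-t}\big),\qquad t<t'\le T. \tag{3.5}$$

The next result is the key estimate. Write $\operatorname{osc}_R$ for the oscillation over $R$.

**Proposition 3.2.** *For $T_0<T$ and $N<\infty$ there are $C,h_0>0$, independent of $n$, such that*
$$\operatorname{osc}_R\psi_n^+\cdot\operatorname{osc}_R\psi_n\le Ch^2 \tag{3.6}$$
*for every box $R=[s,s+h^2]\times[z-h,z+h]$ with $s\le T_0$, $z\le N$ and $h\le h_0$. In particular $\operatorname{osc}_R\psi_n^+\le\sqrt C\,h$.*

So wealth above the protection level is Lipschitz in the dual variable. Where wealth is steep below the level, it is correspondingly flat above it. The last result of this section excludes a gamble at the final instant.

**Proposition 3.3.** $\lim_{t\uparrow T}\limsup_nE|X^n_T-X^n_t|=0$.

## 4 Solving constrained optimization problem (2.2)

**Theorem 4.1.** *Assume (H1)–(H3). Problem (2.2) is infeasible if $x_0<x_*$. If $x_0>x_*$, the following hold.*

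*(i) There is an optimal strategy $\pi^*$, unique up to $dt\otimes dP$-null sets. It has the form $\beta^*\hat\pi$ with $\beta^*\ge0$.*

*(ii) Let $X^*$ be its wealth and $\pi^n$ the strategy of $X^n$. Then $V_n\to V$ and*
$$E^P\Big[\sup_{t\le T}|X^n_t-X^*_t|^2+\int_0^T\|\pi^n_t-\pi^*_t\|^2dt\Big]\to0 .$$

*(iii) We have $X^*_t=\phi(t,B_t+A_t)$ for a.e. $t$. Here $\phi$ is deterministic and nondecreasing in its second variable, and $A$ is adapted, nondecreasing, and constant on every open interval on which $X^*\ne L$. The set $\{t:X_t^*=L(t)\}$ is a.s. Lebesgue-null. For $T_0<T$ and $N<\infty$, $\pi^*$ is essentially bounded on $\{t\le T_0,\ L(t)<X^*_t<N\}$.*

*(iv) If the tolerances in $\Gamma$ are bounded away from zero, there is a finite measure $\lambda$ on $\Gamma$ such that $\pi^*$ maximizes*
$$E^PU(X_T)+\int_\Gamma P(X_t\ge l)\,\lambda(dt,dl,d\varepsilon)$$
*over all admissible strategies, and $P(X^*_t\ge l)=1-\varepsilon$ holds $\lambda$-a.e.*

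We first construct $\phi$. For each rational $k$ the functions $t\mapsto E\phi_n(t,B_t+k)$ are nonincreasing and uniformly bounded. By Helly's theorem we may pass to a subsequence along which they all converge at every $t$. Convolution with $p_t$ is injective on functions of exponential growth. So for every $t\in(0,T)$, $\phi_n(t,\cdot)$ converges to a nondecreasing function $\phi(t,\cdot)$ at its continuity points.

Let $f=(c-\phi_n)^+$ for a constant $c$, and let $\chi\in C^1_c(\mathbb R)$. Between dates, integration by parts gives
$$\frac d{dt}\int f^2\chi^2\ge\frac12\int f_z^2\chi^2-2\int f^2\chi'^2 .$$
At dates $f$ jumps upwards. By weak lower semicontinuity, $f=(c-\phi)^+$ therefore satisfies
$$\int_{t_1}^{t_2}\!\!\int f_z^2\chi^2\le2\int f(t_2,\cdot)^2\chi^2+4\int_{t_1}^{t_2}\!\!\int f^2\chi'^2 . \tag{4.1}$$
Hence $\phi(t,\cdot)$ is continuous for a.e. $t$.

Let $\mathbb T$ be the set of these $t$ at which all the functions $t\mapsto E\phi(t,B_t+k)$, $k$ rational, are continuous. It has full measure. For $t\in\mathbb T$, $\phi_n(t,\cdot)\to\phi(t,\cdot)$ locally uniformly, and by injectivity again $\phi$ is jointly continuous at every $(t,z)$.

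We consider $\phi$ and $\psi=\phi-L$ only at times in $\mathbb T$. They inherit (3.6), the bounds in Proposition 3.1(c), and the super- and submartingale properties. By Proposition 3.2, $\psi_n^+$ converges locally uniformly on $[0,T)\times\mathbb R$ to a continuous extension of $\psi^+$ that is locally Lipschitz in $z$.

**Definition 4.2.** Let $B$ be a Brownian motion on any filtered probability space satisfying the usual conditions. A nonnegative càdlàg martingale $(X_t)_{t<T}$ is *calibrated* if $X_0=x_0$, $X\vee L$ is continuous, and the variables
$$A_t=\sup\{k:\phi(t,B_t+k)\le X_t\}$$
satisfy $\underline z\le A_s\le A_t$ a.s. for all $s<t$ in some subset of $\mathbb T$ of full measure.

**Proposition 4.3.** *Two calibrated martingales with the same filtration and the same $B$ are indistinguishable.*

**Proof of Theorem 4.1.** Infeasibility for $x_0<x_*$ follows from the definition of $x_*$. Let $x_0>x_*$. We work along the subsequence chosen above.

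*Step 1: $(X^n_t)$ is Cauchy in $L^1(Q)$ for every $t<T$.* Take two further subsequences $(n_j)$ and $(n_j')$. Meyer and Zheng (1984) show that an $L^2$-bounded sequence of martingales has a subsequence whose finite-dimensional distributions, at times in a set of full measure, converge to those of a càdlàg martingale. Let $(B,X^1,X^2)$ be such a limit of $(B,X^{n_j},X^{n'_j})$. By Lévy's theorem $B$ is a Brownian motion in the joint filtration. We check that each $X^i$ is calibrated.

We have $(X^n-L)^+=\psi_n^+(t,Z^n_t)$, and $Z^n$ has the same increments as $B$ while this quantity is positive. By Proposition 3.2, $(X^n\vee L)$ is tight in $C[0,T_0]$ for each $T_0<T$. Hence $X^i\vee L$ is continuous and starts at $x_0\vee L(0)$.

If $\Gamma$ contains a constraint at date $0$, then $x_0>x_*\ge L(0)$, so $X^i_0=x_0$. Otherwise the closed set $\Gamma$ has no dates near $0$. Then (3.1) gives $E|X^n_t-x_0|\le C\sqrt t$ for small $t$, and again $X_0^i=x_0$.

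Between dates, $\phi_n(t,B_t+k)-X^n_t$ is a martingale of constant sign. At dates it can only jump down. Its positive part is therefore a supermartingale, and this passes to the limit. Thus $\phi(s,B_s+k)\le X^i_s$ implies $\phi(t,B_t+k)\le X^i_t$ a.s., which gives $A_s\le A_t$. The inequality $X^n_t\ge\phi_n(t,B_t+\underline z)$ gives $A_t\ge\underline z$.

By Proposition 4.3, $X^1=X^2$. Uniform integrability gives $E|X^{n_j}_t-X^{n_j'}_t|\to0$ for a.e. $t$, along the extracted subsequence. This expectation is nondecreasing in $t$, so it tends to zero for all $t<T$. The two subsequences were arbitrary, and the claim follows.

*Step 2: existence.* By Step 1 and Propositions 3.3 and 3.1(c), $X^n_T$ converges in every $L^p(Q)$. The Burkholder–Davis–Gundy and Hölder inequalities give the convergence in (ii), along the subsequence, to an admissible strategy $\pi^*=\beta^*\hat\pi$ with $\beta^*\ge0$.

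By Fatou's lemma $X^*$ satisfies each constraint in $\bigcup_n\Gamma_n$, with its original tolerance. Since $X^*$ is continuous, it satisfies $\Gamma$. Upper semicontinuity of $U$ and uniform integrability give
$$V\le\liminf V_n\le\limsup V_n\le E^PU(X^*_T)\le V .$$

*Step 3: uniqueness.* Let $\pi$ be optimal with wealth $X$, and put $M=x_0+\int\pi^\top\sigma dW^Q\ge X$. This is a continuous $Q$-martingale, because $E(\int\|\pi\|^2dt)^{1/2}<\infty$ by Cauchy–Schwarz. It satisfies $\Gamma$, and $E^PU(M_T)\ge V$. We show that $M$ is calibrated.

Fix $s<t$ in $\mathbb T$, $k'<k$, $0<\delta<a$ and $N$. Let
$$\mathcal E=\{\phi(s,B_s+k)\le M_s,\ \ \phi(t,B_t+k')\ge M_t+3a,\ \ |B_s|+|B_t|\le N\}.$$
By (3.4) and Proposition 3.1(c), the expectation of (3.3) for $M+\delta$ falls by at most $V_n-V+C\delta$ on $[0,T]$. The martingale $M+\delta+aQ(\mathcal E\mid\mathcal F_\cdot)$ earns at least the same multiplier rewards. Applying (3.3) to it on $[s,t]$ and subtracting gives
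$$E^P\big[u_n(t,M_t+\delta+a1_{\mathcal E})-u_n(t,M_t+\delta)\big]\le E^P\big[u_n(s,M_s+\delta+aQ(\mathcal E|\mathcal F_s))-u_n(s,M_s+\delta)\big]+V_n-V+C\delta .$$

For large $n$, the slope of $u_n$ is at least $e^{-\kappa k'}H_t$ on the increment on the left. It is at most $e^{-\kappa k}H_s$ on the increment on the right. Hence
$$aQ(\mathcal E)(e^{-\kappa k'}-e^{-\kappa k})\le V_n-V+C\delta .$$
Letting $n\to\infty$ and then $\delta\to0$ gives $Q(\mathcal E)=0$, so $A_s\le A_t$. The same argument with $s=0$ and $k=\underline z$, using $\phi_n(0,\underline z)\le x_0$, gives $A_t\ge\underline z$.

Thus $M$ is calibrated. Taking $\pi=\pi^*$ shows that $X^*$ is calibrated too. Proposition 4.3 gives $M=X^*$, so $\pi=\pi^*$. Every subsequence of $(X^n)$ has a further subsequence to which Steps 1 and 2 apply, so (ii) holds for the whole sequence.

*Step 4: structure.* The representation and the null set in (iii) follow from Lemma A.2. By Propositions 3.2 and 3.1(c), $\partial_z\phi_n(t,Z^n_t)$ is bounded on $\{t\le T_0,\ L<X^n<N\}$, uniformly in $n$. The bound passes to the limit by (ii).

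*Step 5: the multiplier.* Under the assumption of (iv), the measures $\lambda^n$ on the compact set $\Gamma$ have bounded mass. Let $\lambda$ be a weak limit point. For admissible $X$ and $\delta>0$, apply (3.3) to $X+\delta$ and use (3.4):
$$E^PU(X_T)+\int\big(P(X_t+\delta>l)-1+\varepsilon\big)d\lambda^n\le V_n+C\delta .$$
The integrand is lower semicontinuous. Letting $n\to\infty$ and then $\delta\to0$, we get
$$E^PU(X_T)+\int\big(P(X_t\ge l)-1+\varepsilon\big)d\lambda\le V .$$
For $X=X^*$ the first term equals $V$ and the integrand is nonnegative, so it vanishes $\lambda$-a.e. This proves (iv). □

**Remark 4.4.** Solutions under finitely many constraints generally violate continuous monitoring. Suppose $\lambda_i^n>0$ and $t_i<T$. Then $X^n_{t_i}=L(t_i)$ with some probability $q>0$. Since $\partial_z\phi_n>0$, we have $P(X^n_t<L(t))\to\varepsilon_i+q/2$ as $t\downarrow t_i$. So $X^n$ violates a continuous tolerance curve just after $t_i$.

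**Remark 4.5.** Unlike the scalar multiplier of Dong and Zheng (2020), the measure $\lambda$ need not be unique. In their solution (4.8), terminal wealth avoids an interval just above the protection level. If a second constraint with the same tolerance and a level in that interval is added, the multiplier can be placed on either constraint.

## 5 Conclusions

Under (H1)–(H3) and above the critical wealth, the VaR-constrained problem has a unique optimal strategy for any set of monitoring dates. It is the strong limit of the strategies computed by the recursion of Section 3. We do not obtain a closed form or a rate of convergence, and we make no claim at $x_0=x_*$. Several protection levels before maturity, levels that are not Lipschitz, and random coefficients remain open.

## A Appendix

The following lemma is a one-dimensional form of the almost monotonicity formula of Caffarelli et al. (2002) and Edquist and Petrosyan (2008). We include a proof because our functions are discontinuous.

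**Lemma A.1.** *Let $\psi:[0,b)\times\mathbb R\to\mathbb R$ be nondecreasing in $z$, with $|\psi|\le C_0(1+e^{C_0z})$, and let $L$ be $\Lambda$-Lipschitz. Suppose that $\psi+L$ evolves by the backward heat semigroup between finitely many dates. Suppose also that at each date*
$$\psi(t-,\cdot)\ge\psi(t,\cdot),\qquad\psi^+(t-,\cdot)=\psi^+(t,\cdot).$$
*Then for $b_0<b$, (3.6) holds for $\psi$ on all boxes with $s\le b_0$, $z\le N$ and $h\le h_0$. The constants $C,h_0$ depend only on $C_0,\Lambda,b,b_0,N$.*

*Proof.* Let $\mathcal N$ be the standard Gaussian measure. Let $\mu(q)$ be the infimum of $\int g'^2d\mathcal N/\int g^2d\mathcal N$ over nonzero $g$ vanishing on $(-\infty,q]$. Then $\mu$ is nondecreasing, positive by the Poincaré inequality, and satisfies $\mu(0)=1$ and $\mu(-\infty)=0$.

The number $\mu(q)$ is the exponential decay rate of the probability that a stationary Ornstein–Uhlenbeck process stays above $q$. That probability is log-concave in $q$ by Prékopa (1973). So $\mu$ is convex, and therefore unbounded. It follows that $\mu_\pm=\min\{3,\mu(\pm q)\}$ satisfy, for an absolute constant $c_0>0$ and all $q\in[-\infty,\infty]$,
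$$\mu_++\mu_-\ge2,\qquad \mu_++\mu_-+\min(\mu_+,\mu_-)\ge2+2c_0 . \tag{A.1}$$
The first inequality is due to Beckner, Kenig and Pipher, see Caffarelli and Kenig (1998).

Fix $c\in[0,\sup_R\psi^+]$. Put $f_\pm=(\psi-c)^\pm$ and $w_\pm(v)^2=Ef_\pm(s+v,z+B_v)^2$. Let $v_0=2h^2$ and $v_1=(b-b_0)/2$, and choose $h_0$ so that $v_0\le v_1/2$. The functions $w_\pm$ are bounded on $[0,v_1]$ and can only jump upwards at dates.

At each time $f_+$ and $f_-$ vanish on complementary half-lines. Between dates, Itô's formula therefore gives
$$(w_\pm^2)'\ge E(\partial_zf_\pm)^2-2\Lambda w_\pm\ge\frac{\mu_\pm(v)}v\,w_\pm^2-2\Lambda w_\pm ,$$
where $\mu_\pm(v)$ satisfy (A.1). Let $e_\pm(v)=\exp\big(-\int_{v_0}^v\frac{\mu_\pm(v')}{2v'}dv'\big)$. Integrating up to $v_1$, or up to the first zero of $w_\pm$, we obtain
$$w_\pm(v_0)\le w_\pm(v_1)e_\pm(v_1)+\Lambda\int_{v_0}^{v_1}e_\pm\le C\int_{v_0}^{v_1}e_\pm .$$

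The function $\Theta(v)=ve_+(v)e_-(v)$ is nonincreasing, with $\Theta(v_0)=v_0$. For $v<v'$, (A.1) gives
$$c_0\,e_+(v)e_-(v')\le\Big(\frac{\mu_+(v)+\mu_-(v)-2}2+\frac{\mu_-(v)}2\Big)e_+(v)e_-(v')\le-\Theta'(v)+v_0\,\partial_v\frac{e_-(v')}{e_-(v)} .$$
The right side has integral at most $2v_0$ over $v\in[v_0,v']$. The same holds with the signs exchanged. Hence $w_+(v_0)w_-(v_0)\le Ch^2$.

The processes $f_\pm(t,B_t+k)+\Lambda t$ are submartingales. The Gaussian density from a point of $R$ to time $s+2h^2$, relative to the one from $(s,z)$, is bounded in $L^2$. So $\sup_Rf_\pm\le Cw_\pm(v_0)+2\Lambda h^2$, and thus $\sup_Rf_+\cdot\sup_Rf_-\le Ch^2$.

If $\operatorname{osc}_R\psi^+>0$, take for $c$ the midpoint of the range of $\psi^+$ on $R$. Then $\sup_Rf_+=\frac12\operatorname{osc}_R\psi^+$ and $\sup_Rf_-\ge\frac12\operatorname{osc}_R\psi$, which proves (3.6). □

### Proof of Proposition 3.1

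(a) We argue backwards in $j$. The function $\phi(s_j-,\cdot)$ is nondecreasing from $0$ to $\infty$, with exponential growth as shown below. So $\phi(t,\cdot)$ has the stated properties.

Let $x^\circ=\phi(s_j-,z+B_{s_j}-B_t)$. By the definition of the maximizer,
$$g_j(x)\le g_j(x^\circ)+y(t,z)\frac{H_{s_j}}{H_t}(x-x^\circ)\quad\text{for all }x\ge0 .$$
Take $x=\phi(s_j-,z'+B_{s_j}-B_t)$ or $x=0$, and take $P$-expectations. This shows that $y(t,z)$ is a supergradient of $u(t,\cdot)$ at $\phi(t,z)$, which gives concavity and the derivative. Now take $x=X_{s_j}$ with $\phi(t,z)=X_t$, and use the same inequality for $u$ at times between dates. This gives the supermartingale property, with equality for $X^\lambda$. If $X_t=0$, then $X$ stays at $0$ and the claim is immediate.

We record bounds valid for all $\lambda$. The rewards are nondecreasing in $x$, so $\phi(T-,z)$ is at least the maximizer for $\lambda=0$. That maximizer tends to infinity with $z$, since $U$ is unbounded. If $x=\phi(T-,z)>\bar L$, then $y(T,z)(x-\bar L)\le U(x)-U(\bar L)$, so $x\le C(1+e^{Cz})$ by (H2). By (3.2),
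$$p_{T-t}*\phi(T-,\cdot)\le\phi(t,\cdot)\le\bar L+p_{T-t}*\phi(T-,\cdot).$$
This gives the bounds on $\phi_n$ in (c). Choosing $\bar z$ with $\phi(t,\bar z)\ge x_0+\bar L+1$ for all $t$ gives $A\le\bar z+\max|B|$. So $X^\lambda_T$ is bounded in every $L^p$, and its strategy is admissible.

(b), (c) Let $\mathcal D(\lambda)=u^\lambda(0,x_0)-\sum_i\lambda_i(1-\varepsilon_i)$. By (a) it is a maximum of affine functions of $\lambda$, and it is Lipschitz. Fix $x'\in(x_*,x_0)$ and $\eta\in(0,1)$ with $(1-\eta)x'+\eta\bar L\le x_0$. Feasibility at $x'$, and holding cash from $\bar L$, give
$$u^\lambda(0,x')\ge U(0)+\sum_i\lambda_i(1-\varepsilon_i),\qquad u^\lambda(0,\bar L)\ge U(0)+\sum_i\lambda_i .$$
By concavity, $\mathcal D(\lambda)\ge U(0)+\eta\sum_i\lambda_i\varepsilon_i$. So $\mathcal D$ has a minimizer $\lambda^n$.

The number $\mathcal D(0)$ does not depend on $n$, which bounds $\sum_i\lambda^n_i\varepsilon_i$. Concavity also gives $(x_0-x')\partial_xu_n(0,x_0)\le\mathcal D(0)-U(0)$. Since $\partial_xu_n(0,x_0)=e^{-\kappa A^n_0}$, this completes (c).

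Let $\lambda\to\lambda^n$. Then each $g_j$ converges uniformly. The maximizers converge wherever the limiting maximizer is unique, which is at all but countably many $z$. Given $\mathcal F_{s_{j-1}}$, $Z_{s_j-}$ is Gaussian. Induction on $j$ therefore shows that $X^\lambda_{s_j}\to X^n_{s_j}$ a.s.

Put $q_i(\lambda)=P(X^\lambda_{t_i}\ge l_i)-1+\varepsilon_i$. By (a), $q(\lambda)$ is a subgradient of $\mathcal D$ at $\lambda$, so $(\lambda-\lambda^n)\cdot q(\lambda)\ge0$. Increase only the $i$th coordinate of $\lambda^n$ and let the increment tend to zero. Fatou's lemma gives $q_i(\lambda^n)\ge0$.

For $\lambda=(1-\delta)\lambda^n$ we get $\lambda\cdot q(\lambda)\le0$, so $\mathcal D(\lambda^n)\le\mathcal D(\lambda)\le E^PU(X^\lambda_T)$. Letting $\delta\to0$ gives $\mathcal D(\lambda^n)\le V_n$. Since $\mathcal D(\lambda^n)=V_n+\lambda^n\cdot q(\lambda^n)$, (b) follows. □

### Proof of Proposition 3.2

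Apply Lemma A.1 to $\psi_n$, using (3.1), (3.2) and Proposition 3.1(c). □

### Proof of Proposition 3.3

Fix $s<T$. Let $\tau$ be the first jump time of $A^n$ in $(s,T)$, with $\tau=T$ if there is none. We first show that
$$\lim_{s\uparrow T}\limsup_nE|X^n_T-X^n_\tau|=0. \tag{A.2}$$

This is trivial unless dates of $\Gamma$ accumulate at $T$ from the left. In that case let $\varepsilon_T$ be the lower limit of their tolerances. Since $\Gamma$ is closed, $(T,L(T),\varepsilon_T)\in\Gamma$. Fix $\delta>0$. For large $n$,
$$P(X^n_T<L(T)-\delta)\le\varepsilon_T+\delta .$$
All tolerances at dates in some interval $(s',T)$ are at least $c=\varepsilon_T-\delta$.

Let $F(t,z)=P(Z^n_t-\kappa t\le z)$. It solves the forward heat equation between dates. At a date in $(s',T)$ it changes only on the shifted interval $[z_j^-,z_j^+)$. There it drops to $P(X^n_{s_j}<L(s_j))$, which is at least $c$ by Proposition 3.1(b).

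Hence Lemma A.1 applies, with $L=0$, to $c-F(T-t,-z)$ and its translates in $z$. The values at the dates themselves do not affect the positive part. So $F\wedge c$ has a modulus of continuity near time $T$ that is uniform in $n$ and $z$.

On $\{\tau<T\}$ we have $F(\tau,Z^n_\tau-\kappa\tau)\ge c$ and $Z^n_T\ge Z^n_\tau+B_T-B_\tau$. So on this event $F(T,Z^n_T-\kappa T)\ge c-\delta$, except with a probability that tends to zero as $s\uparrow T$, uniformly in $n$. The variable $F(T,Z_T^n-\kappa T)$ is uniform under $P$, and $X^n_T$ is nondecreasing in $Z^n_T$. Therefore
$$P(\tau<T,\ X^n_T<L(T)-\delta)\le3\delta+o(1).$$
Now $E|X^n_T-X^n_\tau|=2E(X^n_\tau-X^n_T)^+$, and $X^n_\tau=L(\tau)$ on $\{\tau<T\}$. Since $Q\ll P$, (A.2) follows.

Next keep $s$ fixed and let $t\uparrow T$. Put $\zeta=Z^n_s+B_t-B_s$ and $\eta=(T-t)^{1/4}$. On $\{\tau>t\}$,
$$X^n_t=\phi_n(t,\zeta),\qquad X^n_\tau=\phi_n(\tau-,\zeta+B_\tau-B_t).$$
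If also $\sup_{[t,T]}|B-B_t|\le\eta$, then (3.5) gives $X^n_\tau\le\phi_n(t,\zeta+2\eta)/\Phi(1/\eta)$.

Given $\mathcal F_s$, $\zeta$ is Gaussian with variance $t-s$. By Proposition 3.1(c), $E[\phi_n(t,\zeta+2\eta)-\phi_n(t,\zeta)]\to0$ uniformly in $n$. Hence
$$E|X^n_\tau-X^n_{\tau\wedge t}|=2E(X^n_\tau-X^n_{\tau\wedge t})^+\to0$$
uniformly in $n$. Finally $E|X^n_T-X^n_t|\le2E|X^n_T-X^n_{\tau\wedge t}|$, since $X^n_{\tau\wedge t}$ is $\mathcal F_t$-measurable. Combine this with (A.2). □

### Calibrated martingales

Write $(\mathcal G_t)$ for the filtration in Definition 4.2, and again $Q$ and $E$ for the probability and expectation.

**Lemma A.2.** *Let $X$ be calibrated.*

*(a) The set $\{t:X_t=L(t)\}$ is a.s. Lebesgue-null.*

*(b) $X$ can jump only downwards, and only when $X_{t-}=L(t)$. In particular it is quasi-left-continuous.*

*(c) There is an adapted, right-continuous, nondecreasing process $A$ with $X_t=\phi(t,B_t+A_t)$ for all $t\in\mathbb T$. It is constant on open intervals on which $X_-\ne L$, and $A_t-A_0\le C+\max|B|$.*

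*Proof.* The variables $A_t$ of Definition 4.2 agree, for a.e. $t$, with a right-continuous nondecreasing process, still denoted by $A$. Put $Z=B+A$. Joint continuity of $\phi$ gives $X_t=\phi(t,Z_t)$ for all $t\in\mathbb T$. Also $Z_t\le\bar z$ whenever $X_t\le\bar L$.

(a) For a.e. $t$, on $\{X_t=L(t)\}$ the variable $Z_t$ equals the constant $\sup\{z:\phi(t,z)\le L(t)\}$. The difference of two independent copies of $Z$ is a semimartingale whose continuous martingale part has bracket $2t$. By the occupation times formula it spends no time at zero. So $Z_t$ has no atoms for a.e. $t$, which proves (a).

(b) Fix $s\in\mathbb T$ and $T_0\in(s,T)$. Work on a $\mathcal G_s$-event on which $X_s\ne L(s)$ and $k=A_s$ and $B_s$ are bounded. Let $S$ be the càdlàg version of the supermartingale $\phi(t,B_t+k)$, $t\ge s$. Then $S\le X$ and $S_s=X_s$.

All martingales of the filtration generated by $\mathcal G_s$ and $B$ are continuous after $s$, so $S$ has no upward jumps. Also $(S-L)^+$ is continuous. Let $\tau$ be the first time at which $|S-L|\le\delta$, capped at $T_0$. Then $S-L$ keeps its sign and stays away from zero on $[s,\tau']$ for some random $\tau'>\tau$.

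Take $\eta>0$ if $X_s<L(s)$, and $\eta=0$ otherwise. We claim that $S^n_t=\phi_n(t,B_t+k-\eta)$ has no jump on $(s,\tau']$ for large $n$. By (3.2), a jump at $t$ requires $S^n_{t-}=L(t)$. If $X_s>L(s)$, uniform convergence of $\psi_n^+$ excludes this.

If $X_s<L(s)$, suppose there are jumps at times $t_n\to t$ along a subsequence. By (3.5), for $t'<t_n$,
$$\phi_n(t',B_{t'}+k)\ge L(t_n)\,\Phi\big((\eta+B_{t'}-B_{t_n})/\sqrt{t_n-t'}\big).$$
If $t=s$, take $t'=s$ to get $S_s\ge L(s)$. If $t>s$, let $n\to\infty$ and then $t'\uparrow t$ in $\mathbb T$ to get $S_{t-}\ge L(t)$. Both are contradictions, so the claim holds.

The compensator of $S^n$ is the sum of its jumps. It is bounded in $L^2$ because $\sup S^n$ is. Let $\rho_j\downarrow\tau$ be stopping times with finitely many values, all in $\mathbb T$. The claim gives
$$\limsup_nE[S^n_s-S^n_{\rho_j}]\le C\,Q(\rho_j>\tau')^{1/2}.$$
Letting $\eta\to0$ and then $j\to\infty$ shows that $S$ is a martingale on $[s,\tau]$, and hence continuous there. Since $X\ge S$ and both are martingales with the same initial value, $X=S$ on $[s,\tau]$.

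Use this for $s$ in a countable dense subset of $\mathbb T$ and for $\delta\downarrow0$. It follows that $X$ is continuous at every $t$ with $X_{t-}\ne L(t)$. Continuity of $X\vee L$ excludes upward jumps from $L$. A martingale with only downward jumps does not jump at predictable times.

(c) The set $\{t:X_{t-}=L(t)\}$ is closed by (b). Let $g_t$ be its last point in $[0,t]$, or $0$ if there is none. If $t\in\mathbb T$ and $g_t<t$, the proof of (b) gives $X_t=\phi(t,B_t+A_s)$ for a dense set of $s\in(g_t,t)$. Let $s\downarrow g_t$ and replace $A_t$ by $A_{g_t}$. The bound follows from $A_0\geq\underline z$ and from $Z_{g_t}\le\bar z$ when $g_t>0$. □

We also use a principle that turns local inequalities into a global one.

**Lemma A.3.** *Let $T_0<T_1$. On $[0,T_1]$ let $Y$ be a nonnegative quasi-left-continuous submartingale and $\Pi$ an adapted, integrable, nondecreasing process. Suppose that for every stopping time $\tau\le T_1$ with $Q(\tau<T_0)>0$ there is a stopping time $\rho\in[\tau,T_1]$, not a.s. equal to $\tau$, with*
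$$E[Y_\rho-Y_\tau]\le E[\Pi_\rho-\Pi_\tau].$$
*Then $E[Y_{T_0}-Y_0]\le E[\Pi_{T_1}-\Pi_0]$.*

*Proof.* The stopping times with $E[Y_\tau-Y_0]\le E[\Pi_\tau-\Pi_0]$ are stable under increasing limits. By Zorn's lemma there is a maximal one. The hypothesis forces it to be at least $T_0$. □

### Proof of Proposition 4.3

Let $X^1,X^2$ be calibrated, with $A^i$ as in Lemma A.2(c) and $Z^i=B+A^i$. Put
$$G^i=X^i-L,\qquad\Delta=X^1-X^2,\qquad D=A^1-A^2 .$$
Fix $T_0<T_1<T$. Let $\Pi$ be the sum of $A^1-A^1_0$, $A^2-A^2_0$ and the compensator of the submartingale $|G^1_t|+\Lambda t$. It is nondecreasing and integrable on $[0,T_1]$.

Fix a large number $a$. Below, $C$ depends neither on $a$ nor on the scale $h$, while $C_a$ may depend on $a$.

*Step 1: a local experiment at the level.* Let $\tau$ be a stopping time. Consider an event of positive probability on which $\tau<T_0$, $G^1_\tau=G^2_\tau=0$ and $D_\tau=0$. Put $z=Z^1_\tau\le\bar z$, and write $E_\tau$ for $E[\,\cdot\mid\mathcal G_\tau]$. With $\Lambda'=1+18\Lambda$ and a fixed small $h_0$, define for $h\le h_0$
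$$m(h)=\Lambda'h^2+\sup\{|\psi(t,z')|:\ t\in\mathbb T,\ 0<t-\tau<h^2,\ |z'-z|<h\}.$$

Since $m(h)/h^3\to\infty$ as $h\to0$, this ratio sets infinitely many records along $h=2^{-j}h_0$. So there are arbitrarily small $h$ with
$$m(bh)\le8b^3m(h)\qquad\text{for }1\le b\le h_0/h . \tag{A.3}$$
Choose such an $h$, as small as required below, and write $m=m(h)$. We call the situation

- *flat* if $m<2\Lambda'h^2$,
- *steep* if $m>a^3h$,
- *moderate* otherwise.

Apply (4.1) with $c=L(\tau)+m(2(a+3)h)+3\Lambda h^2$ and a cutoff equal to one on $|z'-z|\le(a+3)h$. By (A.3), there is a set of positive measure of times $t^*\in\mathbb T\cap[\tau+2h^2,\tau+3h^2]$ at which
$$|\psi(t^*,z')-\psi(t^*,z'')|\le C_a\,m\sqrt{|z'-z''|/h}\qquad\text{for }|z'-z|,|z''-z|\le(a+3)h . \tag{A.4}$$
By Fubini's theorem we can shrink the event, keeping it in $\mathcal G_\tau$ and of positive probability, so that $h$, $t^*$ and the case are deterministic on it. Off this event put $\rho=\tau$.

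Outside the flat case there is an absolute constant $a_0$ such that
$$\psi(t^*,z+a_0h)\ge m/6\quad\text{or}\quad\psi(t^*,z-a_0h)\le-m/6 . \tag{A.5}$$
Indeed, $|\psi|\ge m/3$ at some point of the box defining $m$. By the submartingale property, a Gaussian average of $|\psi(t^*,\cdot)|$ centred at that point is at least $m/3-3\Lambda h^2\ge m/4$. By (A.3), and by the growth bound beyond distance $h_0$, the region $|z'-z|>a_0h$ contributes at most $m/12$ if $a_0$ is large and $h$ is small. Monotonicity of $\psi$ gives (A.5). We take $a\ge a_0+3$.

Let $\rho$ be the first time $t>\tau$ at which one of the following holds:

1. $t=t^*$;
2. $|B_t-B_\tau|=ah$;
3. $A^1_t\wedge A^2_t\ge A^1_\tau+h$;
4. $|D_t|\ge h$.

Put $\Pi_*=E_\tau[\Pi_\rho-\Pi_\tau]$. Before $\rho$ we have $Z^i-z-(B-B_\tau)\in[0,2h)$, so
$$|G^i|\le m((a+3)h)\le Ca^3m\quad\text{on }[\tau,\rho]. \tag{A.6}$$
This holds at $\rho$ too. From above, $X^i$ has no upward jumps. From below, $Z^i\ge z+B-B_\tau$.

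Since $G^i_\tau=0$, the infimum of $|\psi|$ on the box of radius $(a+3)h$ is zero. Outside the flat case the oscillation of $\psi$ on this box is therefore at least $m/2$. Then (3.6) gives $(G^i)^+\le Ca^2h^2/m$ on $[\tau,\rho]$. Since $|E_\tau G^i_\rho|\le3\Lambda h^2$ and $m$ is bounded,
$$E_\tau|G^i_\rho|\le Ca^2h^2/m . \tag{A.7}$$

With conditional probability at least an absolute $p_0>0$, the process $B-B_\tau$ stays within $(a_0+3)h$ of zero until $t^*$ and ends beyond $(a_0+2)h$ on a prescribed side. Choose the side given by (A.5), or either side in the flat case. On this event there are two possibilities. Either exit 3 or 4 occurs, and $\Pi_\rho-\Pi_\tau\ge h$. Or $\rho=t^*$, and outside the flat case $|G^1_\rho|\ge m/6$. Thus
$$p_0\le\frac6mE_\tau|G^1_\rho|+\frac{\Pi_*}h\quad\text{(not flat)},\qquad p_0h^2\le E_\tau[\rho-\tau]+h\Pi_*\quad\text{(flat)}. \tag{A.8}$$

In the steep case, (A.7) bounds the first term in (A.8) by $Ca^{-4}\le p_0/2$. So $h\le C\Pi_*$, and
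$$E_\tau|G^i_\rho|+3\Lambda h^2\le Ch/a\le C\Pi_*/a . \tag{A.9}$$
In the moderate case, $E_\tau|G^1_\rho|\le\Pi_*$ and (A.8) give
$$m\le Ca^3\Pi_* . \tag{A.10}$$

*Step 2: calibrated martingales are continuous.* Take $X^1=X^2=X$. Let $Y_t$ be the indicator that $X$ has had a jump larger than $\delta$ by time $t$. We check the hypothesis of Lemma A.3.

If $X_\tau\ne L(\tau)$, wait until $|X-L|$ has halved. No jump occurs, by Lemma A.2(b). Here and below all waiting times are capped at $T_1$.

If $X_\tau=L(\tau)$, use Step 1. In the flat and moderate cases (A.6) gives $|G|\le Ca^6h<\delta/2$, so no such jump occurs. In the steep case, Doob's inequality and (A.9) give $E_\tau[Y_\rho-Y_\tau]\le C\Pi_*/(a\delta)$.

Lemma A.3 yields $EY_{T_0}\le CE\Pi_{T_1}/(a\delta)$. Letting $a\to\infty$ shows that $X$ is continuous.

*Step 3: growth of $|\Delta|$ during the experiment.* Return to the pair in Step 1, and consider the moderate case. We bound $|\Delta_\rho|$ according to the exit.

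If exit 4 holds at $\rho$, (A.6) gives $|\Delta_\rho|\le Ca^6h=Ca^6(|D_\rho|\wedge h)$.

Suppose exit 3 holds but exit 4 does not. At least one $A^i$ reaches $A^1_\tau+h$ for the first time at $\rho$. Then $X^i_\rho=L(\rho)$, by Lemma A.2(c) and continuity. The other process either does the same, or has the larger $A$ just before $\rho$. In both cases its wealth at $\rho$ is at least $L(\rho)$. So the Lipschitz bound on $\psi^+$ gives
$$|\Delta_\rho|=|\psi^+(\rho,Z^1_\rho)-\psi^+(\rho,Z^2_\rho)|\le C|D_\rho| .$$

If exit 1 holds but 3 and 4 do not, (A.4) and Young's inequality give $|\Delta_\rho|\le m/a^4+C_a|D_\rho|$. Here we used $m\le a^3h$.

Exit 2 has conditional probability at most $4e^{-a^2/6}$. By (A.6) it contributes at most $Cm/a^4$ to $E_\tau|\Delta_\rho|$.

With (A.10), the moderate case therefore gives
$$E_\tau|\Delta_\rho|\le C\Pi_*/a+C_aE_\tau[|D_\rho|\wedge h].$$
In the steep case (A.9) gives $E_\tau|\Delta_\rho|\le C\Pi_*/a$. In the flat case, (A.6) and (A.8) give, for small $h$,
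$$E_\tau|\Delta_\rho|\le C_ah^2\le C_aE_\tau[\rho-\tau]+\Pi_*/a .$$

*Step 4: conclusion.* Let $D^c$ be the continuous part of the finite variation process $D$. For $\eta>0$ put
$$R^\eta_t=\int_0^t1_{\{|G^1_s|\le\eta\}}ds+\int_0^t1_{\{|D_s|\le\eta\}}|dD^c_s|+\sum_{s\le t}|D_s-D_{s-}|\wedge\eta .$$
Take $h\le\eta$ in Step 1, and so small that $|G^1|\le\eta$ on $[\tau,\rho]$ in the flat case. Since $|D|<h$ before $\rho$, Step 3 gives in all three cases
$$E_\tau|\Delta_\rho|\le\frac CaE_\tau[\Pi_\rho-\Pi_\tau]+C_aE_\tau[R^\eta_\rho-R^\eta_\tau].$$

From every other starting configuration, $|\Delta|$ is a martingale for a positive time:

- If $\Delta_\tau\ne0$, wait until $\Delta$ vanishes.
- If $D_\tau\ne0$, wait until $D/D_\tau\le1/2$. Until then $\Delta$ does not change sign, because $\phi$ is monotone.
- If $\Delta_\tau=D_\tau=0$ and $G^1_\tau\ne0$, wait until some $G^i$ vanishes. Until then both $A^i$ are constant, so $\Delta=0$.

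Lemma A.3, applied to $Y=|\Delta|$, now gives
$$E|\Delta_{T_0}|\le\frac CaE\Pi_{T_1}+C_aER^\eta_{T_1}.$$

As $\eta\to0$, $ER^\eta_{T_1}\to0$ by dominated convergence. For the first term this is Lemma A.2(a). For the second, the continuous part of the variation of a function of bounded variation does not charge a level set, by the coarea formula. For the third, the jumps of $D$ are summable.

Letting $\eta\to0$ and then $a\to\infty$ gives $\Delta_{T_0}=0$ a.s. Since $T_0<T$ is arbitrary, $X^1=X^2$. □
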